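# Near-Optimal Generalized Column Subset Selection, Faster Than Exhaustive Search on Stable Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider approximating an $m\times n$ matrix $X$ by $r_1$ of its columns and $r_2$ free vectors. The weighted search of Shah et al. exceeds the optimal error $e^*$ by at most $\epsilon E_{\rm PCA}(X,r_2)$, but it may generate every subset of $r_1$ columns. We describe a search whose excess is at most $\epsilon\min\{e^*,\sigma_{r_2+1}(X)\}$, on every input and in every normalized unitarily invariant norm. Its speed depends on a stability condition, which holds when the correlation matrix of $X$ is bounded below, and with high probability after a Gaussian perturbation of any matrix with enough rows. For fixed $r_1$, $\epsilon$ and stability parameter, the factor $n^{r_1}$ of exhaustive search drops to $n^{0.791r_1+O(1)}$. It drops to $n^{O(1)}$ if the correlation matrix is bounded below and has a bounded number of large eigenvalues. For spectral-norm column selection with polynomial dependence on $1/\epsilon$, we show that the best leading exponent on stable inputs equals that of clique detection.

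## 1 Introduction

A low-rank approximation can use columns of the data, freely chosen vectors, or both. The double low-rank representation (DLRR) of Shah et al. (2018) uses both. Its optimal error is

$$e^*=\min_{S,A_1,V,A_2}\Theta(X-X_SA_1-VA_2),$$

where $X_S$ consists of $r_1$ columns of $X\in\mathbb R^{m\times n}$ and $V$ has $r_2$ columns. Here $\Theta$ is a unitarily invariant norm, normalized to agree with the spectral norm on rank-one matrices. We write $k=r_1\ge1$ and $r=r_1+r_2$, and denote the singular values of $X$ by $\sigma_1\ge\sigma_2\ge\cdots$.

Shah et al. run a best-first search with priority $f+\epsilon g$. At a node with $j$ selected columns, $f$ is the error after adding the best $r-j$ free vectors, and $g$ is the error after adding the best $r_2$. Their theorem bounds the final error $e$ by

$$e\le e^*+\epsilon E_{\rm PCA}(X,r_2),\tag{1}$$

where $E_{\rm PCA}(X,r_2)$ is the best rank-$r_2$ error. Since $\epsilon=0$ gives the optimum, the only purpose of $\epsilon>0$ is speed. The theorem does not guarantee any: Section 4 gives simple matrices on which the search is exhaustive for every fixed $\epsilon$.

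We strengthen (1) to

$$e\le e^*+\epsilon\min\{e^*,\ \sigma_{r_2+1}\}.\tag{2}$$

This is a relative error bound, and it implies (1) because $\sigma_{r_2+1}\le E_{\rm PCA}(X,r_2)$. One run produces a list of subsets that serves all norms. The bound (2) holds for every matrix, and on stable inputs we obtain it with a smaller exponent than exhaustive search. We claim no speedup for (2) on arbitrary inputs. The dependence on $k$ and $\epsilon$ is large, so the results are theoretical.

**Earlier work.** The search approach was developed by Arai, Maung, and Schweitzer (2015) and Arai et al. (2016). He et al. (2019) and Wan and Schweitzer (2021) give further suboptimality bounds.

For $r_2=0$, the polynomial-time algorithms closest to our problem either lose a factor $\sqrt{k+1}$ in the Frobenius norm (Deshpande and Rademacher 2010) or select more than $k$ columns (Guruswami and Sinop 2012; Altschuler et al. 2016). The last of these also depends on the conditioning of an optimal subset. For one target vector in fixed dimension, Cardinal and Ooms (2019) obtain a $(1+\epsilon)$-approximation in time about $n^{k-1}$. We know of no earlier algorithm that attains (1) in the spectral norm with leading exponent $ck$, $c<1$, even when the correlation matrix is bounded below.

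Several of our tools are borrowed. Rounding vectors to finitely many types is used by Ohsaka (2022) for determinant maximization in bounded rank. Identity (7) below is a finite-dimensional form of the spectral shift formula of Krein (1953). Listing cliques through repeated detection is standard (see Vassilevska Williams and Williams 2018), and the perturbation model follows Spielman and Teng (2004). The new step is the Proposition of Section 2: finitely many rounded numbers per *pair* of columns determine the error of a stable subset, in all norms and independently of the dimensions.

## 2 The algorithm

We delete zero columns and assume $\sigma_{r+1}>0$. Otherwise, selecting as many independent columns as possible gives zero error. We count real arithmetic operations and rounding at unit cost, and an SVD or an evaluation of $\Theta$ at polynomial cost.

For a $k$-subset $S$, let $P_S$ project onto the span of $X_S$. Let $\rho_j(S)$ be the singular values of $(I-P_S)X$, padded with zeros. By the Eckart–Young–Mirsky theorem, the top $r_2$ left singular vectors of this matrix are an optimal $V$ for every $\Theta$. The resulting error matrix $R_S$ has singular values $\rho_{r_2+1}(S),\rho_{r_2+2}(S),\dots$. By interlacing,

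$$\sigma_{j+k}\le\rho_j(S)\le\sigma_j,\qquad\text{so}\qquad\sigma_{r+1}\le\|R_S\|_2\le\sigma_{r_2+1}.\tag{3}$$

The *scales* are the numbers $s=2^{-j}\sigma_{r_2+1}$, $j=0,1,\dots$, that are at least $\sigma_{r+1}$. There are $J=1+\lfloor\log_2(\sigma_{r_2+1}/\sigma_{r+1})\rfloor$ of them. Every $S$ has its *own scale*, at which $s/2<\|R_S\|_2\le s$.

At each scale, every ordered tuple of $k$ distinct columns receives a *signature*, which is either *safe* or *unsafe*. These terms are defined in Section 2.1. The search keeps one tuple for each safe signature and all tuples with unsafe signatures.

Pad the index set to a power of two with dummy indices that belong to no tuple. A search node is a box $I_1\times\dots\times I_k$ of dyadic intervals of equal length. Its $2^k$ children are obtained by halving every interval.

```
Input: X, r1, r2, and parameters ε, η in (0,1].
1  for each scale and each possible signature Σ do
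2      Start a stack that holds only the full box.
3      while the stack is nonempty do
4          Pop a box B.
5          if B contains a tuple with signature Σ then
6              if B is a single tuple then
7                  Add it to the output list.
8                  If Σ is safe, leave the while loop.
9              else push the children of B.
10 Given Θ, return the listed subset with the least error.
```

Figure 1: The search. The *fast variant* skips unsafe signatures.

### 2.1 Signatures

Fix a scale $s$, and divide $X$ by $s$ so that $s=1$. Put $A=XX^T$. Let $Y$ be the matrix $(A+I)^{-1/2}X$ with its columns $y_i$ normalized to unit length, and let $G=Y^TY$. For an $n\times n$ matrix, a subscript $S$ denotes a principal submatrix.

**Definition:** $S$ is *$\eta$-stable* at this scale if $G_S\succeq\eta I$. We let $t$ be the maximum, over the scales, of the number of $k$-subsets that are not $\eta$-stable.

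For $\operatorname{Im}\zeta>0$ define the complex symmetric matrices

$$\Psi(\zeta)=\zeta(A+I)(A-\zeta^2I)^{-1},\qquad Z(\zeta)=Y^T\Psi(\zeta)Y.$$

Set

$$\theta=\frac{\epsilon}{32k},\qquad h=\theta^2,\qquad\delta=\frac{\theta^3\eta}{20k},\qquad\zeta_\ell=\ell\theta^3+\mathrm ih\quad(\ell=0,\dots,\lfloor2/\theta^3\rfloor).$$

The *color* of an unordered pair $\{i,j\}$, with $i=j$ allowed, is a list of approximations to $G_{ij}$ and to all the $Z(\zeta_\ell)_{ij}$. Each approximation lies in $\delta(\mathbb Z+\mathrm i\mathbb Z)$ and has error at most $\delta$, and the first one is real. Any such choice is allowed.

The *signature* of a tuple is its $k\times k$ table of colors. It is *safe* if its approximation to $G_S$ has least eigenvalue at least $3\eta/4$. That approximation has spectral error at most $k\delta\le\eta/4$. Thus an $\eta$-stable subset has a safe signature, and a safe signature implies $G_S\succeq(\eta/2)I$.

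**Proposition:** Suppose that $S$ and $T$ have the same safe signature at scale $s$, and that $\|R_S\|_2\le s$. Then for every $\Theta$,

$$\Theta(R_T)\le\Theta(R_S)+\epsilon s/2.$$

Call $\gamma>0$ *admissible* if there is a constant $C$ such that, for every $q$, a $q$-clique in an $N$-vertex graph can be detected in time $O_q(N^{\gamma q+C})$. The value $0.791$ is admissible, by Nešetřil and Poljak (1985) and the matrix multiplication bound $\omega<2.372$ (Vassilevska Williams et al. 2024). Recent preprints report smaller values (OpenAI 2026; see also the account of work by Vassilevska Williams and Zamir in Jabal Ameli, Mohrin, and Nederlof 2026). Fix any admissible $\gamma\le1$. Below, $O(1)$ in an exponent is independent of $k$, $r_2$, $\epsilon$ and $\eta$.

**Theorem 1:** Let $0<\epsilon,\eta\le1$.

**(a)** For every input and every $k$-subset $S$, the output list contains a subset $T$ with

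$$\Theta(R_T)\le\Theta(R_S)+\epsilon\|R_S\|_2\quad\text{for all }\Theta.\tag{4}$$

In particular, the returned solution satisfies (2).

**(b)** The running time is at most

$$F(k,\epsilon,\eta)\,J\,(m+n)^{O(1)}\;n^{\gamma k}(1+t)^{1-\gamma},\tag{5}$$

where $F=O_k(1)\,(2k/(\epsilon\eta))^{O(k^5/\epsilon^3)}$.

**(c)** On every input, the fast variant runs in time (5) with $t$ replaced by $0$. It satisfies (4) for each $S$ that is $\eta$-stable at its own scale. Hence it satisfies (2) if one optimal subset has this property.

**(d)** If at every scale $G$ has at most $d$ eigenvalues above $\kappa$, the search can be implemented in time $F'(k,\epsilon,\eta,d,\kappa)\,J\,(m+n)^{O(1)}(1+t)$.

The hypotheses follow from familiar conditions on $X$. The *correlation matrix* of $X$ is the Gram matrix of its columns after normalization to unit length.

**Theorem 2:**

**(i)** If the correlation matrix has least eigenvalue at least $\mu>0$, then $t=0$ for $\eta=\mu$. So (2) is attained in time $F(k,\epsilon,\mu)J(m+n)^{O(1)}n^{\gamma k}$.

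**(ii)** If, in addition, it has at most $d$ eigenvalues above $\kappa\ge1$, then (2) is attained in time $F'(k,\epsilon,\mu,d,\kappa/\mu)J(m+n)^{O(1)}$.

**(iii)** Let $x_1^0,\dots,x_n^0\in\mathbb R^m$ be arbitrary nonzero vectors, with $m\ge64(r+k\ln n)$, and let $0<\nu\le1$. Let $X$ have columns $x_i^0+\nu\|x_i^0\|g_i$, with independent $g_i\sim N(0,I/m)$. With probability at least $1-1/n$, the conclusion of (i) holds for $X$ with $\mu$ replaced by $\nu^2/72$.

## 3 Proofs

### 3.1 Proof of the Proposition

We keep the normalization $s=1$.

*Step 1: bounds on $\Psi$.* Let $\sigma\ge0$ and $\operatorname{Im}\zeta=v>0$, and put

$$\psi=\frac{\zeta}{\sigma^2-\zeta^2}=\frac12\Big(\frac1{\sigma-\zeta}-\frac1{\sigma+\zeta}\Big).$$

Then $|\psi|\le1/v$, and

$$\operatorname{Im}\psi=\frac v2\Big(\frac1{|\sigma-\zeta|^2}+\frac1{|\sigma+\zeta|^2}\Big)\ge\frac v{\sigma^2+|\zeta|^2}.$$

In a real orthonormal eigenbasis of $A$, the matrix $\Psi$ is diagonal with entries $(\sigma^2+1)\psi$. So $\operatorname{Im}\Psi\succ0$ throughout the upper half-plane. Since $|\zeta_\ell|^2\le5$,

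$$\operatorname{Im}\Psi(\zeta_\ell)\succeq(h/5)I,\qquad\|\Psi(\zeta_\ell)\|_2\le11/h.\tag{6}$$

For the second bound, use $|\psi|\le1/h$ when $\sigma^2\le10$, and $|\psi|\le\sqrt5/(\sigma^2-5)$ otherwise.

*Step 2: the signature determines a phase.* Let $W$ be a complex symmetric $k\times k$ matrix with $\operatorname{Im}W\succeq\beta I$, $\beta>0$. Then $\operatorname{Im}(w^*Ww)\ge\beta$ for all unit vectors $w$. So the eigenvalues of $W$ lie in the upper half-plane, and $\|W^{-1}\|_2\le1/\beta$.

Let $\Phi(W)$ be the sum of the arguments of the eigenvalues, each taken in $(0,\pi)$. This is a continuous argument of $\det W$, with differential $\operatorname{Im}\operatorname{tr}(W^{-1}dW)$. If also $\operatorname{Im}W'\succeq\beta I$, integration along the segment from $W$ to $W'$ gives

$$|\Phi(W)-\Phi(W')|\le k\|W-W'\|_2/\beta.$$

Define $U(\zeta)=\big(\Phi(Z(\zeta)_T)-\Phi(Z(\zeta)_S)\big)/\pi$ on the upper half-plane. At $\zeta_\ell$, safety and (6) allow $\beta=h\eta/10$. Equality of the signatures bounds the difference of the two matrices by $2k\delta$. Hence

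$$|U(\zeta_\ell)|\le\frac{20k^2\delta}{h\eta}=k\theta=\frac{\epsilon}{32}.$$

*Step 3: the phase counts singular values.* For $y>0$, let $c_S(y)=\#\{j:\rho_j(S)>y\}$ and $\xi(y)=c_T(y)-c_S(y)$. Extend $\xi$ to an odd function. By (3), $|\xi|\le k$. With the Poisson kernel $p_v(y)=v/(\pi(y^2+v^2))$, we claim that

$$U(x+\mathrm iv)=(p_v*\xi)(x).\tag{7}$$

The columns of $X_S$ are independent, because $G_S\succ0$. Let $(Q,Q_\perp)$ be an orthogonal matrix in which $Q$ is a basis of their span. Then $\det Z(\zeta)_S$ is a positive constant times $\zeta^k\det\big(Q^T(A-\zeta^2I)^{-1}Q\big)$. Jacobi's complementary minor identity gives

$$\det\big(Q^T(A-\zeta^2I)^{-1}Q\big)=\frac{\det(Q_\perp^TAQ_\perp-\zeta^2I)}{\det(A-\zeta^2I)}=\frac{\prod_{j\le m-k}(\rho_j(S)^2-\zeta^2)}{\det(A-\zeta^2I)}.$$

The same holds for $T$. So $\pi U(\zeta)$ is an argument of $\prod_j(\rho_j(T)^2-\zeta^2)/(\rho_j(S)^2-\zeta^2)$.

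For $\zeta=x+\mathrm iv$ we have

$$\partial_y\arg(y^2-\zeta^2)=\pi\big(p_v(y-x)-p_v(y+x)\big).$$

Integrating from $\rho_j(S)$ to $\rho_j(T)$ and summing over $j$ shows that $\pi(p_v*\xi)(x)$ is an argument of the same product.

The two sides of (7) are continuous and differ by an even integer, so their difference is constant. Both vanish at $x=0$: the function $\xi$ is odd, and $Z(\mathrm iv)_S$ and $Z(\mathrm iv)_T$ are $\mathrm i$ times positive definite matrices. This proves (7).

*Step 4: removing the kernel.* The function $p_h*\xi$ has Lipschitz constant at most $k\|p_h'\|_1\le k/h$. Every point of $[0,2]$ is within $\theta^3$ of some $\operatorname{Re}\zeta_\ell$. By Steps 2 and 3, $|p_h*\xi|\le\epsilon/32+k\theta=\epsilon/16$ on $[0,2]$.

For any interval $L\subseteq[0,2]$ it follows that

$$\Big|\int_L\xi\Big|\le\frac\epsilon8+k\|1_L-p_h*1_L\|_1\le\frac\epsilon8+2k\int p_h(y)\min(|y|,2)\,dy\le\frac\epsilon8+4k\sqrt h=\frac\epsilon4.\tag{8}$$

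We used $\min(|y|,2)\le\sqrt{2|y|}$ and $\int p_h(y)\sqrt{|y|}\,dy=\sqrt{2h}$.

*Step 5: passing to norms.* Let $a_j=\min(\rho_j(S),2)$ and $b_j=\min(\rho_j(T),2)$. For every integer $q\ge0$,

$$\sum_{j\le q}a_j=\min_{0\le\tau\le2}\Big(q\tau+\sum_j(a_j-\tau)_+\Big)=\min_{0\le\tau\le2}\Big(q\tau+\int_\tau^2c_S\Big),$$

and likewise for $b$ and $c_T$. By (8), corresponding partial sums of $a$ and $b$ differ by at most $\epsilon/4$. Subtracting the sums up to $r_2$ gives

$$\sum_{j=r_2+1}^{r_2+q}b_j\le\sum_{j=r_2+1}^{r_2+q}a_j+\frac\epsilon2\qquad(q\ge1).$$

Since $a_{r_2+1}\le1$, the case $q=1$ gives $b_{r_2+1}\le3/2$. So neither sequence is truncated beyond index $r_2$.

The singular values of $R_T$ are therefore weakly majorized by those of $R_S$ with the first increased by $\epsilon/2$. Ky Fan's dominance theorem says that weak majorization implies the corresponding inequality in every unitarily invariant norm (Bhatia 1997). The triangle inequality completes the proof. ∎

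### 3.2 Proof of Theorem 1

**(a)** Consider $S$ at its own scale. If its signature is unsafe, $S$ itself is listed. Otherwise some $T$ with the same signature is listed, and the Proposition gives (4) because $s/2<\|R_S\|_2$. For an optimal $S$ we have $\|R_S\|_2\le\Theta(R_S)=e^*$. Together with (3), this gives (2).

**(b)** By (6), each of the $O(\theta^{-3})$ coordinates of a color has $O((h\delta)^{-2})$ possible values. So there are at most $(2k/(\epsilon\eta))^{O(k^5/\epsilon^3)}$ signatures.

Line 5 is a clique test in a $k$-partite graph. Part $a$ consists of the indices of $I_a$ whose diagonal color is $\Sigma_{aa}$. Index $i$ in part $a$ is joined to index $j$ in part $b$ when $i\ne j$ and their color is $\Sigma_{ab}$. At depth $q$ the test costs $O_k((2n/2^q)^{\gamma k+C})$.

For a safe signature, at most one box is expanded at each depth, since every expanded box has a child that passes the test. For an unsafe signature, the expanded boxes at a given depth are disjoint, and each contains an ordering of an unstable subset. In both cases the number expanded at depth $q$ is at most

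$$\min\{2^{qk},\,k!(1+t)\}\le2^{q\gamma k}\big(k!(1+t)\big)^{1-\gamma}.$$

Each expansion causes at most $2^k$ tests. So each of the $O(\log n)$ depths costs $O_k(n^{\gamma k+C}(1+t)^{1-\gamma})$.

Computing the colors and evaluating the listed subsets also fit within (5), because $1+t\le2n^{\gamma k}(1+t)^{1-\gamma}$.

**(c)** The cost of the safe signatures does not involve $t$. A subset that is $\eta$-stable at its own scale has a safe signature there, so the proof of (a) applies to it.

**(d)** Here "bounded" means bounded in terms of $k,\epsilon,\eta,d,\kappa$. Let $\Pi$ project onto the left singular vectors of $Y$ whose singular values exceed $\sqrt\kappa$. Then $\operatorname{rank}\Pi\le d$, and $Y'=(I-\Pi)Y$ satisfies $\|Y'\|_2^2\le\kappa$. For $\Psi=I$ and for each $\Psi=\Psi(\zeta_\ell)$,

$$Y^T\Psi Y=Y^T(\Pi\Psi+\Psi\Pi-\Pi\Psi\Pi)Y+Y'^T\Psi Y'.$$

Entry $(i,j)$ of the first term is a function of $\Pi y_i,\Pi\Psi y_i,\Pi y_j,\Pi\Psi y_j$, with bounded Lipschitz constant. These are bounded vectors in a space of dimension at most $d$. By rounding them, we give each column one of a bounded number of labels, so that the labels of $i$ and $j$ determine this entry within $\delta/8$ for every $\Psi$.

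The second term has spectral norm at most $11\kappa/h$. Each of its rows therefore has at most $(88\kappa/(h\delta))^2$ entries of modulus above $\delta/8$. Call a pair $i\ne j$ *exceptional* if it has such an entry for some $\Psi$. The exceptional pairs form a graph of bounded degree.

Color each nonexceptional pair $i\ne j$ by rounding the first term at fixed representatives of its two labels. The error is at most $\delta/8+\delta/8+\delta/\sqrt2<\delta$, so this choice is allowed. Color the remaining pairs by direct rounding.

Mark the edges of the exceptional graph by their colors. Mark its vertices by their labels, their diagonal colors, and their membership in $I_1,\dots,I_k$. Line 5 is now a first-order sentence of bounded length about a structure of bounded degree. Such a sentence can be decided in linear time, with a constant that depends only on the sentence and the degree (Seese 1996). By the count in (b), each signature needs $O_k((1+t)\log n)$ tests. ∎

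### 3.3 Proof of Theorem 2

Fix a scale $s$, without rescaling $X$. The function $\varphi(x)=x/(x+s^2)$ is concave and operator monotone, and $\varphi(0)=0$. Put

$$H=\varphi(X^TX)=X^T(XX^T+s^2I)^{-1}X.$$

Let $D$ and $E$ be the diagonal parts of $X^TX$ and $H$. Then $G=E^{-1/2}HE^{-1/2}$, and Jensen's inequality gives $E\preceq\varphi(D)$.

**(i)** We have $X^TX\succeq\mu D$ and $\mu\le1$. Hence $H\succeq\varphi(\mu D)\succeq\mu\varphi(D)\succeq\mu E$, and so $G\succeq\mu I$.

**(ii)** We have $X^TX\preceq\kappa D+B$ for some $B\succeq0$ of rank at most $d$. By the resolvent identity, $\varphi(\kappa D+B)-\varphi(\kappa D)$ has rank at most $d$. Taking diagonals in (i) gives $\varphi(D)\preceq E/\mu$, so

$$\varphi(\kappa D)\preceq\kappa\varphi(D)\preceq(\kappa/\mu)E.$$

Thus $G$ has at most $d$ eigenvalues above $\kappa/\mu$, and Theorem 1(d) applies.

**(iii)** Fix $S$, and condition on the matrix $\bar X$ of the other columns. Let $P$ project onto the subspace orthogonal to the top $r$ left singular vectors of $\bar X$ and to all $x_i^0$, $i\in S$. It has rank at least $m-2r$ and is independent of the noise in $S$.

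For a standard Gaussian $m'\times k$ matrix, the least singular value is below $\sqrt{m'}-\sqrt k-u$ with probability at most $e^{-u^2/2}$ (Davidson and Szarek 2001). Take $u=\sqrt m/4$ and use $m\ge64r$. Except with probability $e^{-m/32}$,

$$X_S^TPX_S\succeq\tfrac{\nu^2}4\operatorname{diag}(\|x_i^0\|^2)_{i\in S}.$$

Also, $\|g_i\|\le2$ except with probability $e^{-m/2}$, and then $D_{ii}\le9\|x_i^0\|^2$. All these events hold together with probability at least $1-2n^ke^{-m/32}\ge1-1/n$. Assume that they do.

Every scale satisfies $s\ge\sigma_{r+1}(X)\ge\sigma_{r+1}(\bar X)$. So $(\bar X\bar X^T+s^2I)^{-1}\succeq P/(2s^2)$. With $\eta=\nu^2/72$,

$$B:=X_S^T(\bar X\bar X^T+s^2I)^{-1}X_S\succeq\eta D_S/s^2.$$

By the Woodbury identity,

$$H_S=B(I+B)^{-1}\succeq\varphi(\eta D_S)\succeq\eta\varphi(D_S)\succeq\eta E_S.$$

Thus every subset is $\eta$-stable at every scale. ∎

## 4 Lower bounds

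### 4.1 The weighted search can be exhaustive

Fix $k$ and a weight $\epsilon\ge0$. Take $r_2=0$ and $X^TX=I+\mathbf1\mathbf1^T/\sqrt n$. Theorem 2(ii) applies with $\mu=1/2$, $d=\kappa=1$ and $J=O(\log n)$. Our search therefore takes time $O_{k,\epsilon}(n^{O(1)})$ for any $\epsilon\in(0,1]$.

After $j\le k$ columns are selected, the residual has $n-j-1$ singular values equal to $1$. Its other nonzero singular value is $\sqrt{1+a_j}$, where

$$a_j=\frac{n-j}{\sqrt n+j}=\sqrt n-O_k(1).$$

Let $g_j$ be the norm of this residual. In the search of Shah et al., every node with $j<k$ has $f=\Theta(I_{n-k})$ and priority at most $f+\epsilon g_0$. Every goal node has priority $(1+\epsilon)g_k$.

As $n\to\infty$, in the spectral and nuclear norms $g_k-f\to\infty$ while $g_0-g_k=O_k(1)$. In the Frobenius norm $g_k-f\to1/2$ while $g_0-g_k\to0$. In all three norms, for large $n$, every non-goal node precedes every goal node. That search therefore generates all $\binom nk$ subsets.

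### 4.2 The exponent is that of clique detection

**Theorem 3:** Let $\Theta$ be the spectral norm.

**(a)** For this norm alone, a variant of the search satisfies Theorem 1(a)–(c) with $F=O_k((\epsilon\eta)^{-O(k^2)})$.

**(b)** Fix $k$ and constants $a\ge0$, $b\ge2$. Suppose that an algorithm attains (1) with $r_1=k$ and $r_2=0$ in time $O(\epsilon^{-a}(m+n)^b)$, for all $\epsilon\in(0,1]$ and all $X$ with $X^TX\succeq I$ and column norms at most $\sqrt3$. Then $b/k$ is admissible.

The matrices in (b) have $\mu\ge1/3$ and $J=O(\log n)$. So on this class, among algorithms polynomial in $1/\epsilon$, the infimum of the leading exponents is exactly the infimum of the admissible $\gamma$. This holds for both (1) and (2).

**Proof of (a).** Run the search separately for each $\ell$, with colors that record only $G$ and $Z(\zeta_\ell)$, and merge the lists. This gives the stated $F$.

Consider $S$ at its own scale, normalized to $1$, and put $\tau=\|R_S\|_2$. Choose $\ell$ so that $x=\ell\theta^3$ is within $\theta^3$ of $\tau+\epsilon/4$. If the signature of $S$ in this run is unsafe, $S$ is listed. Otherwise a subset $T$ with the same signature is listed, and Steps 1–3 give $|(p_h*\xi)(x)|\le\epsilon/32$.

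Suppose that $\|R_T\|_2>\tau+\epsilon/2$. Then $\xi\ge1$ on $[\tau,\tau+\epsilon/2]$, which contains $[x-\epsilon/8,x+\epsilon/8]$. The mass of $p_h$ outside $[-\epsilon/8,\epsilon/8]$ is at most $16h/(\pi\epsilon)=\theta/(2\pi k)$. Therefore

$$(p_h*\xi)(x)\ge1-\frac{(k+1)\theta}{2\pi k}>\frac12,$$

a contradiction.

**Proof of (b).** By padding and copying vertices, it suffices to detect a $kq$-clique in a $kq$-partite graph with $N\ge kq$ vertices. Let $\mathcal A$ be its adjacency matrix. Divide the parts into $k$ groups of $q$.

For each group $c$ and each choice of one vertex from every part of that group, with indicator vector $\chi$, form

$$w=\big((NI-\mathcal A)^{1/2}\chi,\ Ne_c\big)\in\mathbb R^{N+k}.$$

There are $n_0\le kN^q$ such vectors $w_i$, and $\|w_i\|^2\le2N^2$.

For a $k$-subset $S$, the number $Q(S)=\|\sum_{i\in S}w_i\|^2$ is an integer. If $S$ takes one vector from each group, then

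$$Q(S)=kN^2+kqN-2\cdot(\text{number of edges among the chosen vertices})\le(k+1)N^2.$$

Otherwise $Q(S)\ge(k+2)N^2$. So a minimizer of $Q$ decides whether the clique exists. Let $Q^*$ be the minimum.

Put

$$\beta=\frac1{4k^2N^2},\qquad\lambda=\frac{\beta^2}{4(k+1)^2},\qquad M=\lceil1024n_0/\lambda^2\rceil.$$

Let $u,v_1,\dots,v_{n_0+M}$ be orthonormal and orthogonal to all $w_i$. The matrix $X$ has $n_0$ columns $u+v_i+\beta w_i$ and $M$ extra columns $u/2+v_i$. It belongs to the stated class.

Write $X=u\alpha^T+X'$ with $u^TX'=0$. Then $\|X'\|_2\le2\sqrt{n_0}\le\lambda\|\alpha\|/8$. Least squares gives

$$\operatorname{dist}(u,\operatorname{span}X_S)=(1+W(S))^{-1/2},\qquad W(S)=\alpha_S^T(X_S'^TX_S')^{-1}\alpha_S\le\|\alpha_S\|^2\le k.$$

If $S$ contains an extra column, then $W(S)\le k-3/4$. Otherwise $X_S'^TX_S'=I+\beta^2\Gamma$, where $\Gamma$ is the Gram matrix of the chosen $w_i$ and $\|\Gamma\|_2\le2kN^2$. Expanding the inverse gives

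$$0\le W(S)-\big(k-\beta^2Q(S)\big)\le k\beta^4\|\Gamma\|_2^2\le\beta^2/4.$$

Also $\beta^2Q(S)\le1/8$. Thus a minimizer of $Q$ has $W\ge k-\beta^2Q^*$, and every other subset has $W\le k-\beta^2Q^*-3\beta^2/4$. Their distances from $u$ differ by at least $\lambda$.

The ratio $\|R_S\|_2/\|\alpha\|$ is within $\lambda/8$ of this distance. So every subset that does not minimize $Q$ has error at least $e^*+3\lambda\|\alpha\|/4$. Since $E_{\rm PCA}(X,0)=\|X\|_2\le2\|\alpha\|$, the guarantee (1) with $\epsilon=\lambda/4$ forces a minimizer of $Q$.

Finally, $m+n=O_k(N^{q+8})$ and $1/\epsilon=O_k(N^4)$. Building $X$ and running the algorithm take time $O(N^{(b/k)kq+C})$, with $C$ independent of $q$. ∎
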